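# Optimal Orders of Convex Refinement for Parameter-Affine Estimation with Active State Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— Bonilla et al. showed that two convex problems approximate the least squares estimate of a fully measured parameter-affine model to second order in the noise, provided that no inequality constraint is active. This paper determines the best worst-case order attainable with $k$ evaluations of the model and its first derivatives, for identifiable $C^2$ models of unrestricted dimension. The order is $k+1$ if no state constraint is active. Under Robinson's constraint qualification it is $(k+3)/2$ for polyhedral constraints and $(k+2)/2$ for general convex constraints. Without a qualification it is 1. The lower bounds hold for all randomized methods with this information and use quadratic models with $O(k^2)$ states. For a fixed problem with semialgebraic convex constraints satisfying the qualification, repeated refinement loses only a bounded number of orders. In a four-state example with an exponential cone constraint, it loses half an order at every step.**

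## I. Introduction

This paper concerns the parameter estimation problem (PEP) of fitting the model

$$x(t+1)=\Phi_t(x(t))+\Gamma_t(x(t))p,\qquad t=0,\dots,N-1, \tag{1}$$

with $x(t)\in\mathbb R^{n_x}$ and $p\in\mathbb R^{n_p}$, to measurements $\bar{\mathbf x}$ of the stacked trajectory $\mathbf x$. With $w=(\mathbf x,p)$, its compact form is

$$\min_w\ f(w):=\tfrac12\|\mathbf x-\bar{\mathbf x}\|_Q^2 \tag{2}$$

subject to

$$g(w):=A(\mathbf x)-B(\mathbf x)p-W\mathbf x=0,\qquad w\in K:=\mathbb X\times\mathbb P. \tag{3}$$

Here $A$ stacks the $\Phi_t$, $B$ stacks the $-\Gamma_t$, and $W\mathbf x=(x(1),\dots,x(N))\in\mathbb R^m$. The matrix $Q$ is positive definite, and $K$ is closed and convex.

Bonilla, Diehl, Logist, De Moor and Van Impe [1] convexify (3) by inserting the measurements in $A$ and $B$, as in [2], [3]. They refine the result by one linearization and prove that it lies within $O(\varepsilon^2)$ of the minimizer, where $\varepsilon$ is the size of the noise. Their assumptions force every inequality constraint to be inactive. This excludes, for instance, a concentration that is zero during part of an experiment. It is natural to ask whether the exponent 2 is optimal, whether it survives on the boundary of $K$, and how much further linearizations can gain.

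Several relevant tools are known. At regular solutions, Gauss–Newton and sequential convex programming methods contract at a rate governed by the neglected curvature, which here is $O(\varepsilon)$ [4], [5]. At degenerate solutions, minimizers may be only Hölder stable, with exponent $1/2$ [6], [7]. The upper bounds below adapt these arguments. Lower bounds are known for the order of root finding [8], for convex optimization [9] and for Gauss–Newton methods on nonlinear systems [10]. No sharp bounds on the order in the noise under active constraints appear to be available.

The paper makes two main contributions:

1. It proves lower bounds that match the upper bounds for every number of linearizations, in four constraint regimes.
2. It shows that, on a fixed problem, repeated refinement has a bounded loss of order for semialgebraic convex constraints, but not for all convex constraints.

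The lower bounds are worst-case in the noise direction and concern first-order information. They do not cover methods that use second derivatives, such as stabilized SQP [11], or the coefficients of a polynomial model, such as semidefinite relaxations [12].

Section II describes the methods and Section III states the results. Sections IV to VI contain the proofs. Section VII treats the exponential cone example, and Section VIII concludes.

## II. The Convex Approach and Its Competitors

### A. Convexification and repeated refinement

- **Step 1:** Let $w_0$ minimize $f$ subject to $A(\bar{\mathbf x})-B(\bar{\mathbf x})p-W\mathbf x=0$.
- **Step 2:** For $j=0,\dots,k-1$, let $w_{j+1}$ solve the following convex problem with $\tilde w=w_j$:

$$\min\{f(w):\ g(\tilde w)+g'(\tilde w)(w-\tilde w)=0,\ w\in K\}. \tag{4}$$

The constraint $w\in K$ is omitted in Step 1, because near the boundary it can make that step infeasible. Whenever $w_0\in K$, the point $w_1$ is exactly the output of [1].

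### B. Methods with $k$ sweeps

A *$k$-sweep method* is given $Q$, $K$, $\bar{\mathbf x}$, $A(\bar{\mathbf x})$ and $B(\bar{\mathbf x})$. It adaptively chooses $k$ vectors $\mathbf x$, feasible or not. At each of them it receives $A$, $B$ and all their first derivatives. It then returns an estimate $\hat p$.

Its choices may be any Borel functions of the information received and of an independent random seed. Computation is free, so it may solve any number of convex or nonconvex problems. Steps 1 and 2 form a $k$-sweep method, and the method of [1] uses one sweep.

## III. Assessment of the Attainable Order

The following assumptions are used.

- **A1:** $A$ and $B$ are of class $C^2$.
- **A2:** The noise-free pair $w^\circ=(\mathbf x^\circ,p^\circ)$ satisfies (3), and $B(\mathbf x^\circ)$ has full column rank.
- **A3:** Robinson's constraint qualification holds: $0\in\operatorname{int}J^\circ(K-w^\circ)$, where $J^\circ=g'(w^\circ)$.

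By (1), $\partial g/\partial\mathbf x$ has full row rank. Hence A3 holds if the model linearized at $w^\circ$ has a trajectory in $\operatorname{int}\mathbb X$ with $p\in\mathbb P$. In particular, it holds if $\mathbf x^\circ\in\operatorname{int}\mathbb X$.

Put $\varepsilon=\|\bar{\mathbf x}-\mathbf x^\circ\|$. Throughout, $\varepsilon>0$ is sufficiently small, and $C$ denotes constants that may depend on the problem but not on $\bar{\mathbf x}$. A global minimizer of (2)–(3) is denoted by $w^*=(\mathbf x^*,p^*)$.

*Lemma 1:* Under A1 and A2, global minimizers exist, $w_0$ is unique, and all these points lie within $C\varepsilon$ of $w^\circ$.

*Proof:* A feasible $w$ with $f(w)\le f(w^\circ)$ satisfies $\mathbf x-\mathbf x^\circ=O(\varepsilon)$. Then $B(\mathbf x)(p-p^\circ)=g(\mathbf x,p^\circ)=O(\varepsilon)$, so $p-p^\circ=O(\varepsilon)$. Existence follows by compactness.

Step 1 has a feasible point with $p=p^\circ$ and $\mathbf x-\mathbf x^\circ=O(\varepsilon)$. Its optimal trajectory $\mathbf x_0$ is therefore within $C\varepsilon$ of $\mathbf x^\circ$, and it is unique by strict convexity. Finally, $B(\bar{\mathbf x})$ has full column rank and $B(\bar{\mathbf x})(p_0-p^\circ)=O(\varepsilon)$. ∎

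**TABLE I.** Optimal order with $k\ge1$ sweeps.

| Case | Hypotheses besides A1 and A2 | Order $\omega_k$ |
|---|---|---|
| (a) | $\mathbf x^\circ\in\operatorname{int}\mathbb X$ | $k+1$ |
| (b) | A3, and $K$ polyhedral | $(k+3)/2$ |
| (c) | A3 | $(k+2)/2$ |
| (d) | none | $1$ |

Case (a) contains the setting of [1] and also allows active parameter constraints.

*Theorem 1:* In cases (a) to (c), $w^*$ is unique, the iterates are well defined, and $\|w_k-w^*\|=O(\varepsilon^{\omega_k})$ for every $k\ge1$. In case (d), $\|w_0-w^*\|=O(\varepsilon)$.

The main result is that none of these orders can be improved.

*Theorem 2:* Fix $k\ge1$ and a case of Table I. For every $k$-sweep method there are a problem in that case, a constant $c>0$, and a sequence of measurements with $\varepsilon\to0$, along which

$$\Pr\big\{\|\hat p-p^*\|\ge c\,\varepsilon^{\omega_k}\ \text{ for every global minimizer}\big\}\ge\tfrac12. \tag{5}$$

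The model does not depend on $\varepsilon$. It has $N=1$, $n_x=O(k^2)$, $n_p=k+2$, quadratic $\Phi_0$ and constant $\Gamma_0$, with $Q=I$ and $\mathbb P=\mathbb R^{n_p}$. The set $\mathbb X$ is the whole space in (a). It is given by nonnegativity bounds in (b) and (d), and by such bounds and second-order cones in (c).

For $k=1$, this shows that the exponent 2 of [1] is optimal for the information used. It extends to active polyhedral constraints under A3, but falls to $3/2$ for second-order cones. For larger $k$, simple bounds can already halve the gain from each additional sweep.

The problems in Theorem 2 grow with $k$. For a fixed problem, the outcome depends on the geometry of $K$.

*Theorem 3:* Suppose that A1 to A3 hold and $K$ is semialgebraic. There are constants $M$, $C$ and $\varepsilon_0>0$, independent of $k$, such that

$$\|w_k-w^*\|\le C^{k+1}\varepsilon^{\,k+1-M}\qquad(k\ge0,\ 0<\varepsilon\le\varepsilon_0). \tag{6}$$

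*Theorem 4:* There is a problem satisfying A1 to A3, with a quadratic model, $N=1$, $n_x=4$, $n_p=1$ and one exponential cone constraint, that has the following property. Along a fixed noise direction, for every $k\ge1$ there are $c_k,C_k>0$ such that, for small $\varepsilon$,

$$c_k\,\frac{\varepsilon^{(k+2)/2}}{\log^k(1/\varepsilon)}\le|p_k-p^*|\le C_k\,\varepsilon^{(k+2)/2}. \tag{7}$$

## IV. Proof of Theorem 1

Write $d_{\mathbf x}$ for the state part of a vector $d$. By A2, for some $\rho>0$,

$$\|d\|\le C\big(\|d_{\mathbf x}\|_Q+\|Jd\|\big)\qquad\text{whenever }\|J-J^\circ\|\le\rho. \tag{8}$$

Consider the convex problems

$$\min\{f(w):\ J(w-w^\circ)=b,\ w\in K\}. \tag{9}$$

A multiplier at a feasible point $w$ is a vector $\lambda$ such that

$$(\nabla f(w)+J^T\lambda)^T(w'-w)\ge0\qquad\text{for all }w'\in K. \tag{10}$$

*Lemma 2:* Assume A1 to A3, let $\rho$ be small enough, and fix $c>0$. If $\|J-J^\circ\|\le\rho$ and $\|b\|\le c\varepsilon$, then (9) has a unique solution, which lies within $C\varepsilon$ of $w^\circ$. Multipliers exist, and all satisfy $\|\lambda\|\le C\varepsilon$. The optimal value is convex and $C\varepsilon$-Lipschitz in $b$ on this ball.

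*Proof:* Let $U$ be the intersection of $K-w^\circ$ with the closed unit ball. By A3 and convexity, $J^\circ U$ contains a ball of some radius $2r$ about zero. Take $\rho\le r$. Comparing support functions shows that $JU$ contains the ball of radius $r$.

Thus, for $\|b\|\le r$, problem (9) has a feasible point within $\|b\|/r$ of $w^\circ$. Existence, uniqueness and the distance bound follow from (8). The value function is convex and finite on the ball of radius $r$. It therefore has subgradients in the interior, and their negatives are the multipliers.

In (10), choose $w'=w^\circ+d$ with $d\in U$ and $\lambda^TJd=-r\|\lambda\|$. Since $\|\nabla f(w)\|\le C\varepsilon$, this gives $(r-c\varepsilon)\|\lambda\|\le C\varepsilon$. The Lipschitz bound follows. ∎

Let $J^*=g'(w^*)$ and $b^*=J^*(w^*-w^\circ)=O(\varepsilon^2)$. The preceding proof gives $0\in\operatorname{int}J^*(K-w^*)$. A local minimizer satisfying this qualification has a Lagrange multiplier [6, Sec. 3.1]. That is, (10) holds at $w^*$ with $J=J^*$ and some $\lambda^*$. Hence $w^*$ solves (9) for $(J^*,b^*)$, and $\|\lambda^*\|\le C\varepsilon$.

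*Lemma 3:* Assume A1 to A3 and fix $c>0$. If $\delta:=\|\tilde w-w^*\|\le c\varepsilon$, then (4) has a unique solution $w^+$, and

$$\|w^+-w^*\|\le C\sqrt\varepsilon\,\delta. \tag{11}$$

In case (a) the right-hand side can be replaced by $C\varepsilon\delta$, and in case (b) by $C\varepsilon^2$.

*Proof:* Problem (4) is (9) with $J=\tilde J:=g'(\tilde w)$ and $b=O(\varepsilon^2)$. Lemma 2 provides $w^+$ and a multiplier $\lambda^+=O(\varepsilon)$. Put

$$\Delta=w^+-w^*,\qquad e=g(\tilde w)+\tilde J(w^*-\tilde w).$$

Then $\tilde J\Delta=-e$ and $\|e\|\le C\delta^2$. Adding the inequalities (10) for $w^+$ and $w^*$, each tested at the other point, yields

$$\|\Delta_{\mathbf x}\|_Q^2\le\lambda^{*T}(J^*-\tilde J)\Delta+(\lambda^+-\lambda^*)^Te.$$

By (8),

$$\|\Delta\|^2\le C\big(\varepsilon\delta\|\Delta\|+\|\lambda^+-\lambda^*\|\,\delta^2+\delta^4\big). \tag{12}$$

Both multipliers are $O(\varepsilon)$, so (11) follows.

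In case (a), the state part of (10) is an equation at both points. Subtraction gives

$$\tilde J_{\mathbf x}^T(\lambda^+-\lambda^*)=-Q\Delta_{\mathbf x}+(J^*_{\mathbf x}-\tilde J_{\mathbf x})^T\lambda^*.$$

Since $J^\circ_{\mathbf x}$ has full row rank, $\|\lambda^+-\lambda^*\|\le C(\|\Delta\|+\varepsilon\delta)$. Inserting this in (12) gives $\|\Delta\|\le C\varepsilon\delta$.

In case (b), consider the map

$$(a,b)\mapsto\arg\min\{\tfrac12\|\mathbf x\|_Q^2+a^Tw:\ J^\circ(w-w^\circ)=b,\ w\in K\}.$$

By (8), it is single-valued on the convex set where $b\in J^\circ(K-w^\circ)$. Enumerating active sets shows that its graph is a finite union of polyhedra, as in [13]. It is therefore affine on each of finitely many closed polyhedra covering a convex domain, and hence Lipschitz.

Both $w^+$ and $w^*$ are values of this map. The arguments are $a=(-Q\bar{\mathbf x},0)+(J-J^\circ)^T\lambda$ and $b=J^\circ(w-w^\circ)$, with their respective $w$, $J$ and $\lambda$. In both cases $(J-J^\circ)^T\lambda$ and $b$ are $O(\varepsilon^2)$. Thus $\|\Delta\|\le C\varepsilon^2$. ∎

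Lemma 1 gives $\|w_0-w^*\|\le c\varepsilon$, which settles case (d). In the other cases, (11) keeps the iterates in this ball and makes them converge to $w^*$. Since $w^*$ was an arbitrary global minimizer, it is unique.

Iterating Lemma 3 gives the orders in (a) and (c). In (b), the first refinement has order 2 and each later one adds $1/2$. ∎

## V. Proof of Theorem 2

The construction makes $p^*$ asymptotically proportional to the last element of a chain $z_1,\dots,z_{k+1}$, of which each sweep reveals only one element. Hidden chains are a standard device [9], and the Gaussian conditioning below is familiar from lower bounds for matrix–vector queries [14]. The additional task here is to realize the chain in a fixed model whose links attenuate the signal as little as Theorem 1 permits.

### A. The models

Let $D=k+2$. Let $q=1$ in case (a), and $q=2$ otherwise. For $v\in\mathbb R^D$ and $G_1,\dots,G_k\in\mathbb R^{D\times D^q}$, define

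$$T_j(\xi)=G_j\,\xi^{\otimes q},\qquad z_1=\frac{v}{1+\|v\|^2},\qquad z_{j+1}=T_j(z_j).$$

The initial state $\theta$ consists of blocks $\xi_1,\dots,\xi_{k+1}\in\mathbb R^D$ and some auxiliary variables. The model is

$$x(0)=\theta,\qquad x(1)=\big(h(\theta),\ p-\xi_{k+1}\big). \tag{13}$$

The components of $h$ are called outputs, and only outputs are constrained. The two state dimensions are made equal by adding unused initial coordinates or zero outputs.

The measurements depend on a scale $\tau\downarrow0$ and a fixed $\gamma\in(0,1]$. Every measurement not specified below is zero. In particular, $p=\xi_{k+1}$ at every minimizer.

**Case (a).** The outputs are $v^T\xi_1$ and $\sum_{j=1}^k\xi_{j+1}^TG_j\xi_j$. They are measured as $\gamma\tau$ and $\tau$.

**Cases (b) and (c).** Define the scales

$$\delta_1=\tau,\qquad \delta_2=\begin{cases}\tau^2&\text{in (b)},\\ \tau^{3/2}&\text{in (c)},\end{cases}\qquad \delta_{j+1}=\sqrt\tau\,\delta_j\quad(j\ge2),$$

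so that $\delta_{k+1}=\tau^{\omega_k}$. One output is $v^T\xi_1$, measured as $\gamma\tau$.

For $j=2,\dots,k$, link $j$ has auxiliary variables $\alpha_j\in\mathbb R$ and $y_j\in\mathbb R^D$. They are measured as $\bar\alpha_j=\delta_j/\sqrt\tau\le\tau$ and $-\tau\mathbf 1$. The link has the constrained outputs

$$y_j+r_j\ge0,\qquad y_j-r_j\ge0,\qquad\text{where } r_j=\alpha_j\xi_{j+1}-T_j(\xi_j). \tag{14}$$

The negative measurement of $y_j$ turns (14) into an exact penalty on $r_j$. This forces a division by the small number $\alpha_j$, although the constraints are strictly feasible.

In (b), link 1 is the unconstrained output $\xi_2-T_1(\xi_1)$.

In (c), link 1 has auxiliary variables $y_1\in\mathbb R^D$ and $\beta,\sigma\in\mathbb R$. Its outputs are $y_1$, $\beta$, $\sigma$, $\xi_2$ and $\varphi=T_1(\xi_1)$. At both times, $y_1$, $\beta$ and $\sigma$ are measured as $-\tau\mathbf 1$, $\bar\beta=(D+1)\tau^{3/2}$ and $\tau$. For $i=1,\dots,D$, with matching signs, the outputs obey the rotated second-order cone constraints

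$$\sigma\ge0,\qquad y_{1,i}\pm\varphi_i\ge0,\qquad 2\sigma(y_{1,i}\pm\varphi_i)\ge(\beta\pm\xi_{2,i})^2. \tag{15}$$

**Case (d).** There is one auxiliary variable $\sigma$, measured as zero at time 0. It is also an output, measured as $\tau$ at time 1. The other outputs are $\pm(\xi_1-\sigma z_1)$ and $\pm(\sigma\xi_{j+1}-T_j(\xi_j))$ for $j=1,\dots,k$. These are all constrained to be nonnegative.

In every case, A1 and A2 hold with $w^\circ=0$, and $\tau\le\varepsilon\le C\tau$. In (b) and (c), set all $y_j=\mathbf 1$, set $\sigma=1$ if present, and set the other variables to zero. The linearized model then has a trajectory in $\operatorname{int}\mathbb X$, so A3 holds. The information given to a method before its first sweep does not depend on $v$ or on the $G_j$.

### B. The minimizers

*Lemma 4:* Suppose that

$$\max_j\|z_j\|<1/(2\gamma). \tag{16}$$

For any choice of global minimizers, $p^*/\tau^{\omega_k}$ is bounded as $\tau\to0$. Each of its limit points equals $\kappa z_{k+1}$ for some $\kappa\ge\kappa_0$, where $\kappa_0>0$ depends only on $k$ and $\gamma$.

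*Proof:* Stars are omitted. By Lemma 1, $\theta=O(\tau)$.

*Case (a).* Put $\mu=\tau-\sum_j\xi_{j+1}^TG_j\xi_j=\tau+O(\tau^2)$. Stationarity reads

$$(I+vv^T)\xi_1=\gamma\tau v+\mu G_1^T\xi_2,\qquad \xi_{j+1}=\mu\,(G_j\xi_j+G_{j+1}^T\xi_{j+2}),$$

where the last term is absent for $j=k$. Downward induction gives $\|\xi_{j+1}\|\le C\tau\|\xi_j\|$. Upward induction then gives $\xi_j/\tau^j\to\gamma z_j$.

*Case (d).* If $\sigma=0$, the cost is at least $\tau^2/2$. If $\sigma\ne0$, feasibility forces $\xi_j=\sigma z_j$ for all $j$. The cost on this branch is minimized at $\sigma=\tau/(2+\sum_j\|z_j\|^2)$, where it is below $\tau^2/2$. Together with (16), this proves the claim.

*Cases (b) and (c).* It will be shown that every $\xi_j/\delta_j$ is bounded. It then suffices to identify the limits $\zeta_j$ along subsequences on which all the bounded quantities below converge.

For $j\ge2$, minimization over $y_j$ gives $y_j=|r_j|$ componentwise. Up to a constant, link $j$ therefore contributes

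$$\tfrac12(\alpha_j-\bar\alpha_j)^2+\tau\|r_j\|_1+\tfrac52\|r_j\|^2. \tag{17}$$

The stationarity conditions involve $\nu_j=\tau s_j+5r_j$, where $s_j$ is a subgradient of $\|\cdot\|_1$ at $r_j$. Since $r_j=O(\tau^2)$, one has $\nu_j=\tau(s_j+o(1))$. Link $j$ contributes $-T_j'(\xi_j)^T\nu_j=O(\tau\|\xi_j\|)$ to the condition for $\xi_j$. Hence, for $2\le j\le k$,

$$\alpha_j-\bar\alpha_j=-\nu_j^T\xi_{j+1},\qquad \xi_{j+1}=-\alpha_j\nu_j+O(\tau\|\xi_{j+1}\|).$$

It follows that $\|\xi_{j+1}\|\le C\tau|\alpha_j|$ and $\alpha_j=\bar\alpha_j(1+O(\tau^2))$. Since $\tau\bar\alpha_j=\delta_{j+1}$,

$$\xi_{j+1}/\delta_{j+1}=-s_j+o(1)\qquad(2\le j\le k). \tag{18}$$

Next consider link 1. In (b), stationarity gives

$$(I+vv^T)\xi_1=\gamma\tau v+O(\tau^2),\qquad 2\xi_2=T_1(\xi_1)+O(\tau\|\xi_2\|).$$

Thus $\zeta_1=\gamma z_1$ and $\zeta_2=\gamma^2z_2/2$.

In (c), the cost is, up to a constant, the sum of the terms (17) and

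$$\big[\tfrac12\|\xi_1\|^2+\tfrac12(v^T\xi_1-\gamma\tau)^2\big]+\|y_1+\tau\mathbf 1\|^2+(\beta-\bar\beta)^2+(\sigma-\tau)^2+\|\xi_2\|^2+\tfrac12\|\varphi\|^2+\tfrac12\sum_{j\ge3}\|\xi_j\|^2.$$

The bracket is minimized at $\xi_1=\gamma\tau z_1$. The next term is at least $D\tau^2$, because (15) implies $y_1\ge0$. All other terms are nonnegative.

Compare with the point at which $\xi_1=\gamma\tau z_1$, the other $\xi_j$ vanish, $\alpha_j$, $\beta$ and $\sigma$ equal their measurements, and $y_1=O(\tau^2)$ is as small as (15) allows. Its cost exceeds the sum of these lower bounds by $O(\tau^3)$. Consequently, at a minimizer,

$$\xi_1-\gamma\tau z_1,\ \ \sigma-\tau,\ \ \beta,\ \ \xi_2=O(\tau^{3/2}),\qquad y_1=O(\tau^2).$$

In particular, $\zeta_1=\gamma z_1$ and $\sigma>0$. Minimization over $y_1$ gives

$$y_{1,i}=\frac{\beta^2+\xi_{2,i}^2}{2\sigma}+|r_{1,i}|,\qquad r_1:=\frac{\beta}{\sigma}\,\xi_2-T_1(\xi_1).$$

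Let $\hat\beta=\lim\beta/\tau^{3/2}$. Let $s$ be the limit of the subgradients of $\|\cdot\|_1$ at $r_1$ that occur in the stationarity conditions. Dividing the conditions for $\beta$ and $\xi_2$ by $2\tau^{3/2}$ gives, in the limit,

$$(D+1)\hat\beta+s^T\zeta_2=D+1,\qquad 2\zeta_2+\hat\beta s=0.$$

Therefore $\hat\beta=(D+1)/(D+1-\|s\|^2/2)\in[1,2]$.

Moreover, $r_1/\tau^2\to\hat\beta\zeta_2-\gamma^2z_2$. If component $i$ of this limit were positive, then $s_i=1$ and $\hat\beta\zeta_{2,i}=-\hat\beta^2/2\le-1/2$. By (16), that component would then be negative. A negative component is excluded in the same way. Thus $\zeta_2=\gamma^2z_2/\hat\beta$.

In both cases, $\zeta_2=\kappa_2z_2$ with $\gamma^2/2\le\kappa_2\le\gamma^2$. Suppose now that $\zeta_j=\kappa_jz_j$ with $0<\kappa_j\le\gamma$ and $2\le j\le k$. Since $\bar\alpha_j\delta_{j+1}=\delta_j^2$,

$$r_j/\delta_j^2\to\zeta_{j+1}-\kappa_j^2z_{j+1}.$$

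By (18), a positive component of this limit would require the corresponding component of $\zeta_{j+1}$ to equal $-1$, contrary to (16). Negative components are excluded likewise. Hence $\zeta_{j+1}=\kappa_j^2z_{j+1}$, and induction completes the proof. ∎

### C. The information in $k$ sweeps

*Lemma 5:* Let $v,G_1,\dots,G_k$ have independent standard normal entries. There is $c'>0$, depending only on $k$, such that for all $\tau$, $\gamma$ and every $k$-sweep method,

$$\Pr\{\operatorname{dist}(z_{k+1},\mathbb R\hat p)\ge c'\}\ge0.9.$$

*Proof:* Regard $\hat p$ as the $\xi_{k+1}$-block of an unanswered query number $k+1$. Let $\Pi_{j,l}$ be the projector onto the orthogonal complement of the $\xi_j$-blocks of the first $l$ queries. Its rank is at least $D-l\ge1$. Define

$$H_{j,l}=\Pi_{j+1,l}\,G_j\,\Pi_{j,l}^{\otimes q},\qquad H_{j,0}=G_j.$$

Let $\mathcal F_0$ be generated by the seed. For $1\le l\le k$, let $\mathcal F_l$ be generated by $\mathcal F_{l-1}$, $v$ and all the matrices $G_j-H_{j,l}$.

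Replacing $G_j$ by $G_j-H_{j,l}$ changes neither the value nor the derivative of (13) at query $l$. Indeed, for $q=1$ the blocks of that query satisfy $H_{j,l}\xi_j=0$ and $\xi_{j+1}^TH_{j,l}=0$. For $q=2$, the matrix $H_{j,l}$ annihilates $\xi_j\otimes u$ and $u\otimes\xi_j$ for every $u$. By induction, answer $l$ and query $l+1$ are $\mathcal F_l$-measurable.

The matrix $H_{j,l}$ is the image of $H_{j,l-1}$ under an $\mathcal F_{l-1}$-measurable orthogonal projection. Orthogonal components of a standard Gaussian vector are independent. Hence, again by induction, conditionally on $\mathcal F_l$ the matrices $H_{1,l},\dots,H_{k,l}$ are independent standard Gaussians on their respective subspaces.

Put $\ell_j=\|\Pi_{j,j}z_j\|$ and $\eta=1/(10(k+1))$. Choose an $\mathcal F_{j-1}$-measurable unit vector $u_j$ in the range of $\Pi_{j,j}$. Then $\ell_1\ge|u_1^Tv|/(1+\|v\|^2)$. This variable is almost surely positive, and its law depends only on $D$. Hence $\Pr\{\ell_1<c''\}\le\eta$ for some $c''>0$ depending only on $k$.

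For $1\le j\le k$, condition on $\mathcal F_j$ and on $G_1,\dots,G_{j-1}$. This fixes $z_j$, $\ell_j$ and $u_{j+1}$, and leaves $H_{j,j}$ standard Gaussian on its subspace. The vector $u_{j+1}$ lies in the range of $\Pi_{j+1,j}$. Thus $u_{j+1}^Tz_{j+1}$ is conditionally normal with standard deviation $\ell_j^q$, and so

$$\Pr\{\ell_{j+1}<\eta\,\ell_j^q\}\le\eta.$$

With probability at least $0.9$, none of these $k+1$ exceptional events occurs. Then $\ell_{k+1}\ge c'$ for some $c'>0$ depending only on $k$. Finally, $\ell_{k+1}\le\operatorname{dist}(z_{k+1},\mathbb R\hat p)$. ∎

### D. Selection of one model

Choose $\gamma$ so that (16) has probability at least $0.9$. For a given model and $\tau=1/i$, let $P_i$ be the probability, over the seed, of the event in Lemma 5. The expectation of $P_i$ times the indicator of (16) is at least $0.8$ for every $i$. By the reverse Fatou lemma, some model satisfies both (16) and $\limsup_iP_i\ge0.8$.

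Fix this model and a subsequence on which $P_i\ge1/2$. On the event in Lemma 5, Lemma 4 gives

$$\|\hat p-p^*\|\ge(\kappa_0c'-o(1))\,\tau^{\omega_k},$$

uniformly over the global minimizers. Since $\varepsilon\le C\tau$, this proves (5). ∎

## VI. Proof of Theorem 3

The square root in (11) can be attained only at scales where the value function of (9) bends appreciably. Convexity limits the number of such scales, and semialgebraicity makes that limit strong enough.

Three standard facts are used [15]:

- Sets defined from semialgebraic data by quantifiers are semialgebraic.
- The members of a semialgebraic family of subsets of $\mathbb R$ have uniformly boundedly many connected components.
- A finite semialgebraic function on $(0,1]$ is bounded near zero by a power of $1/s$.

### A. The exceptional scales

Fix $\varepsilon_1$ such that Lemma 2 holds with $c=3$ for $\varepsilon\le\varepsilon_1$. Let $\pi=(J,b_0,\bar{\mathbf x})$ range over the semialgebraic set

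$$\|J-J^\circ\|\le\rho,\qquad 0<\varepsilon\le\varepsilon_1,\qquad\|b_0\|\le\varepsilon.$$

For $\|b\|\le2\varepsilon$, let $S_\pi(b)$ and $V_\pi(b)$ be the solution and value of (9) with right-hand side $b_0+b$. For $0<s\le1$, define

$$E_\pi(s)=\big\{\eta\in(0,\varepsilon]:\ \|(S_\pi(b)-S_\pi(0))_{\mathbf x}\|_Q^2\ge s\varepsilon\eta\ \text{ for some }\|b\|\le\eta\big\}.$$

This family is semialgebraic. Each member therefore has at most $M_1$ components, with $M_1$ independent of $\pi$ and $s$.

*Lemma 6:* There is $M_2\ge0$ such that, for all small $s$ and all $\pi$, every interval $[\eta_1,\eta_2]\subset E_\pi(s)$ satisfies $\eta_2/\eta_1\le s^{-M_2}$.

*Proof:* For $0<\eta\le\varepsilon$ and $u\in\mathbb R^m$ with $\|u\|\le2$, put

$$\psi_\eta(u)=\frac{V_\pi(\eta u)-V_\pi(0)}{\varepsilon\eta}.$$

By Lemma 2, this function is nondecreasing in $\eta$ and $C$-Lipschitz in $u$, where one may take $C\ge1$. Also $\psi_\eta(0)=0$. Hence $I(\eta)=\int_{\|u\|\le2}\psi_\eta(u)\,du$ is nondecreasing and bounded, uniformly in $\pi$.

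Let $\eta\in E_\pi(s)$, with witness $b=\eta u$ and $\|u\|\le1$. The midpoint of $S_\pi(b)$ and $S_\pi(0)$ is feasible for $b/2$. Since $f$ is quadratic,

$$\psi_\eta(u)-\psi_{\eta/2}(u)=\frac{V_\pi(b)+V_\pi(0)-2V_\pi(b/2)}{\varepsilon\eta}\ge\frac s4.$$

The difference $\psi_\eta-\psi_{\eta/2}$ is thus at least $s/8$ on the ball of radius $s/(16C)$ about $u$, and it is nonnegative elsewhere. Consequently $I(\eta)-I(\eta/2)\ge c_0s^{m+1}$, with $c_0>0$ independent of $\pi$.

Summing over the points $\eta_22^{-i}$ in $[\eta_1,\eta_2]$ gives $\log_2(\eta_2/\eta_1)\le Cs^{-m-1}$. Let $R(s)$ be the supremum of 1 and of all these ratios, over all $\pi$. Then $R(s)$ is finite for every $s$. It is also a semialgebraic function of $s$, so $R(s)\le s^{-M_2}$ near zero. ∎

### B. Counting the slow steps

Take $\pi=(J^*,b^*,\bar{\mathbf x})$, so that $S_\pi(0)=w^*$. Put $\delta_j=\|w_j-w^*\|$. By (11), it suffices to consider steps with $\delta_j>0$.

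Use the notation of Lemma 3 with $\tilde w=w_j$. Since $\|\Delta\|\le\delta_j$, the vector $b=J^*\Delta=(J^*-\tilde J)\Delta-e$ satisfies

$$\|b\|\le\eta_j:=C_1\delta_j^2\le\varepsilon$$

for a fixed constant $C_1>0$.

The vector $d=w_{j+1}-S_\pi(b)$ lies in $\ker J^*$. Adding (10) for $w_{j+1}$ and $S_\pi(b)$ gives

$$\|d_{\mathbf x}\|_Q^2\le-\lambda^{+T}(\tilde J-J^*)d\le C\varepsilon\delta_j\|d\|.$$

By (8), it follows that

$$\delta_{j+1}\le C\varepsilon\delta_j+\|S_\pi(b)-S_\pi(0)\|. \tag{19}$$

Call step $j$ *slow* if $\eta_j\in E_\pi(\varepsilon)$. If it is not slow, (8) bounds the last term of (19) by $C(\varepsilon\sqrt{\eta_j}+\eta_j)$. In that case $\delta_{j+1}\le C\varepsilon\delta_j$.

Every step satisfies (11), so $\eta_{j+1}\le\sqrt\varepsilon\,\eta_j$ for small $\varepsilon$. By Lemma 6, each component of $E_\pi(\varepsilon)$ contains at most $2M_2+1$ of the numbers $\eta_j$. There are therefore at most $M_1(2M_2+1)$ slow steps, and each loses at most half an order. This proves (6) with $M=M_1(2M_2+1)/2$. ∎

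## VII. Case Study: An Exponential Cone Constraint

This section proves Theorem 4. Take $N=1$, $Q=I$, $\mathbb P=\mathbb R$, and the model

$$x(1)=\big(x_1(0),\ x_2(0),\ x_2(0)^2,\ p-x_2(0)\big).$$

The first three components of $x(1)$ are constrained to lie in

$$\mathcal C=\{(a,u,z):a,u>0,\ a\log(a/u)\le z\}\ \cup\ \{(0,u,z):u,z\ge0\}.$$

This is the exponential cone in relative entropy form. Its logarithmic error bounds were studied in [16], for systems without a Slater point. Here A1 to A3 hold at $w^\circ=0$, because the linearized model reaches the interior point $(1,2,0)$ of $\mathcal C$.

Let the measurements be

$$\bar x(0)=(0,\tau,0,0),\qquad\bar x(1)=(-2\tau,-\tau,0,0),$$

so that $\varepsilon=\sqrt6\,\tau$. Write $a=x_1(0)$ and $u=x_2(0)$. In the PEP and in each problem (4), the optimum has $p=u$ and $x_3(0)=x_4(0)=0$. Up to a constant, the remaining cost is

$$a^2+2\tau a+u^2+\tfrac12x_3(1)^2. \tag{20}$$

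Since $a\ge0$ on $\mathcal C$, the PEP has the solution $w^*=0$.

Step 1 returns $x(0)=\bar x(0)$, $x(1)=(0,\tau,\tau^2,0)$ and $p_0=\tau$. This point lies in $K$, so $w_1$ is exactly the output of [1].

Let $u_j=p_j$ denote the value of $u$ at $w_j$, and suppose that $0<u_j\le\tau$. The next linearized model is

$$x_3(1)=-r,\qquad r=u_j^2-2u_ju.$$

It depends only on $u_j$. Apply Lemma 3 at the point whose only nonzero coordinate is $x_2(0)=u_j$. The new solution $u=u_{j+1}$ then satisfies $|u|\le C\sqrt\tau\,u_j\le u_j/4$, and so $r\ge u_j^2/2$.

Membership in $\mathcal C$ now means that $a,u>0$ and $aL\ge r$, where $L=\log(u/a)$. This constraint is smooth and has a nonzero gradient. The optimality conditions for (20) therefore hold with a multiplier $\mu\ge0$:

$$2a+2\tau=\mu(L-1),\qquad 2u=2u_jr+\mu\,(2u_j+a/u).$$

The first equation gives $L>1$ and $\mu\ge2\tau/L>0$. The constraint is thus active, and $a=r/L$. The second equation gives

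$$2u^2\ge\mu a\ge\tau u_j^2/L^2.$$

Furthermore, $e^{L/2}\le e^L/L=u/r\le1/u_j$, so $L\le2\log(1/u_j)$. Altogether,

$$\frac{\sqrt\tau\,u_j}{3\log(1/u_j)}\le u_{j+1}\le C\sqrt\tau\,u_j.$$

Induction from $u_0=\tau$ proves (7). In particular, semialgebraicity cannot be omitted from Theorem 3. ∎

## VIII. Conclusion

The best worst-case order in the noise attainable with $k$ first-order model evaluations has been determined in four constraint regimes, with the dimension allowed to grow with $k$. Convexification followed by repeated refinement attains it under Robinson's qualification, and convexification alone attains it without one.

The second-order estimate of [1] is optimal for the information it uses. Under the qualification, it extends to active polyhedral constraints but not to general convex ones. On a fixed problem satisfying the qualification, the total loss of order in repeated refinement is bounded for semialgebraic constraints, whereas one exponential cone constraint can cost half an order at every step.

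## References

[1] J. Bonilla, M. Diehl, F. Logist, B. De Moor, and J. Van Impe, "A convex approximation for parameter estimation involving parameter-affine dynamic models," in *Proc. IEEE Conference on Decision and Control*, 2009.

[2] J. Bonilla, M. Diehl, B. De Moor, and J. Van Impe, "A nonlinear least squares estimation procedure without initial parameter guesses," in *Proc. IEEE Conference on Decision and Control*, 2008.

[3] J. Bonilla, M. Diehl, F. Logist, B. De Moor, and J. Van Impe, "An automatic initialization procedure in parameter estimation problems with parameter-affine dynamic models," *Computers and Chemical Engineering*, vol. 34, pp. 953–964, 2010.

[4] H. G. Bock, *Randwertproblemmethoden zur Parameteridentifizierung in Systemen nichtlinearer Differentialgleichungen*, Bonner Mathematische Schriften, vol. 183, 1987.

[5] Q. Tran Dinh, C. Savorgnan, and M. Diehl, "Adjoint-based predictor-corrector sequential convex programming for parametric nonlinear optimization," *SIAM Journal on Optimization*, vol. 22, 2012.

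[6] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*. New York: Springer, 2000.

[7] B. S. Mordukhovich, T. T. A. Nghia, and R. T. Rockafellar, "Full stability in finite-dimensional optimization," *Mathematics of Operations Research*, vol. 40, 2015.

[8] R. Brent, S. Winograd, and P. Wolfe, "Optimal iterative processes for root-finding," *Numerische Mathematik*, vol. 20, pp. 327–341, 1973.

[9] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[10] N. Yudin and A. Gasnikov, "Optimal Gauss-Newton methods: Lower complexity bounds and matching algorithms for nonlinear systems," arXiv:2612.00355, 2026.

[11] W. W. Hager, "Stabilized sequential quadratic programming," *Computational Optimization and Applications*, vol. 12, pp. 253–273, 1999.

[12] D. Cifuentes, S. Agarwal, P. A. Parrilo, and R. R. Thomas, "On the local stability of semidefinite relaxations," *Mathematical Programming*, vol. 193, 2022.

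[13] S. M. Robinson, "Some continuity properties of polyhedral multifunctions," *Mathematical Programming Studies*, vol. 14, pp. 206–214, 1981.

[14] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," in *Proc. Conference on Learning Theory*, 2020.

[15] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Berlin: Springer, 1998.

[16] S. B. Lindstrom, B. F. Lourenço, and T. K. Pong, "Error bounds, facial residual functions and applications to the exponential cone," arXiv:2010.16391, 2020.
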